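# LEARNING SINGLE-LAYER NETWORKS WITH UNKNOWN MONOTONE ACTIVATIONS TO DIMENSION-FREE ERROR UNDER ARBITRARY OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study samples from a single-layer neural network (NN) with standard Gaussian input, after an adversary has replaced a fraction $\eta$ of them. Each of the $d$ neurons has its own unknown nondecreasing activation, and the weights and biases are arbitrary. For outputs in $[0,1]$, we learn the distribution to Wasserstein error $11\eta+\epsilon$ per coordinate in time $f(\epsilon)\,\mathrm{poly}(d)$. No estimator can guarantee less than $\eta/2$. The function $f$ is triply exponential, and the hypothesis is a mixture of networks. We also give a fully polynomial algorithm that recovers the row-normalized weight matrix up to rotation from $O(k\log(d/\eta)/\eta^2)$ samples, where $k$ is the latent dimension. It needs each output to have a threshold that is crossed with probability in $[\Phi(-\tau),\Phi(\tau)]$. For ReLU, this allows normalized biases down to $-\tau$. Its relative squared error is $O(\tau^2/\log(1/\eta)+\eta^{1/28})$, which is the minimax order for fixed $\tau>0$ as $\eta\to0$. Neither error bound depends on the dimension or on a condition number.

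## 1 INTRODUCTION

Generative models represent a high-dimensional distribution as the output of a NN fed with Gaussian noise. Their training data usually contain samples that the model does not explain. It is therefore natural to ask whether a generator can be learned efficiently, with an error governed only by the fraction of such samples. We answer this question for single-layer generators with monotone activations.

We first review the work on single-layer generators. Wu et al. (2019) estimate $WW^\mathsf T$ and $b$ from samples of $\mathrm{ReLU}(Wz+b)$ when $b\ge0$. They also learn the distribution in total variation from $\tilde O(\kappa^2d^2/\epsilon^2)$ samples, where $\kappa$ is the condition number. Lei et al. (2020) treat known activations such as tanh and leaky ReLU. Bhattacharyya et al. (2025) treat censored Gaussians in which every pair of coordinates is often seen together. These results assume clean data. With one hidden layer, even clean data are hard for statistical query algorithms (Chen et al. (2022)).

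Our starting point is Bulusu et al. (2022), who added arbitrary outliers to the ReLU model. They assume $b\ge0$, and they name negative biases and other activations as further goals. Their error is $\|\hat\Sigma-WW^\mathsf T\|_F/\|W\|_F^2$. This quantity does not control the distribution. If $W$ has $k$ equal nonzero singular values, then $\hat\Sigma=0$ already has error $1/\sqrt k$.

The problem is also connected to robust statistics and to Gaussian copulas. Efficient robust estimators exist for Gaussians (Lai et al. (2016); Diakonikolas et al. (2019)) and for Gaussians truncated to one halfspace (Liu et al. (2026)). They see whole Gaussian vectors, whereas an unknown activation may leave only one bit per coordinate. Rank-based estimators handle unknown monotone transformations (Liu et al. (2012); Fan et al. (2017)), and they have entrywise guarantees under contamination (Loh & Tan (2018)). Constant entrywise error is again too weak to control the distribution. To our knowledge, no published algorithm achieves dimension-free error in our setting in time polynomial in $d$.

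Our contributions are as follows.

- *Stable inversion (Sections 3 and 4):* The second moments of a thresholded Gaussian vector, known only approximately in trace norm, determine its distribution up to a dimension-free error. We recover it by gradient descent, with no assumption on the covariance (Proposition 4.1 and Lemma A.1).
- *Learning the distribution (Section 4):* For all weights, biases and nondecreasing activations with values in $[0,1]$, we reach error $11\eta+\epsilon$ in time $f(\epsilon)\,\mathrm{poly}(d)$, with $f$ triply exponential (Theorem 4.3).
- *Learning the weights (Sections 4 and 5):* For ReLU with normalized biases at least $-\tau$, and fixed $\tau>0$, the minimax squared error has order $1/\log(1/\eta)$. We attain it in fully polynomial time without knowing the activations (Theorem 4.4 and Proposition 5.1).

## 2 A SINGLE-LAYER MODEL WITH UNKNOWN ACTIVATIONS AND CORRUPTED SAMPLES

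Let $W\in\mathbb R^{d\times k}$ have unit rows $w_1,\dots,w_d$, and let $\sigma_1,\dots,\sigma_d$ be unknown nondecreasing functions. The output $x\in\mathbb R^d$ is

$$x_i=\sigma_i(y_i),\qquad y=Wz,\qquad z\sim\mathcal N(0,I_k).\tag{1}$$

We denote its law by $\mathcal D$ and put $\Sigma=WW^\mathsf T$. Row norms and biases are absorbed into the $\sigma_i$, so (1) includes every network $\mathrm{ReLU}(W'z+b)$. A *threshold network* is the case $\sigma_i(y)=\mathbb 1[y>t_i]$, with $t_i\in[-\infty,\infty]$.

**Definition 2.1** (Corruption). *An adversary inspects $n$ independent samples from $\mathcal D$. Under $\eta$-corruption, it replaces at most $\eta n$ samples. Under entrywise $\eta$-corruption, which is stronger, it changes at most $\eta nd$ of the $nd$ entries.*

In Huber's model (Huber (1964)), each sample is clean with probability $p$. This is a $(1-p+\epsilon)$-corruption except with probability $e^{-2n\epsilon^2}$.

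Every law on $[0,1]$ is a monotone image of a Gaussian, so learning (1) in total variation is impossible even for $d=1$. We use the Wasserstein distance per coordinate, and we compare weights up to rotation:

$$\overline W(P,P')=\inf_{\text{couplings}}\frac1d\,\mathbb E\|x-x'\|_1,\qquad \Delta(W,\hat W)=\frac1d\min_{O\text{ orthogonal}}\|W-\hat WO\|_F^2 .$$

Here both matrices are padded with zero columns to a common size.

A constant neuron reveals nothing about its weights. For weight recovery only, we therefore need a condition. Let $\Phi$ be the standard normal distribution function.

**Definition 2.2** (Balance). *The network is $\tau$-balanced if, for each $i$, some set $U$ of the form $(a,\infty)$ or $[a,\infty)$ satisfies $\Phi(-\tau)\le\Pr(x_i\in U)\le\Phi(\tau)$.*

A ReLU network with nonzero rows and $b_i\ge-\tau\|w_i'\|$ is $\tau$-balanced. Nonnegative biases give $\tau=0$, as do strictly increasing activations.

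Throughout, $C$ denotes absolute constants, $\|\cdot\|_*$ is the trace norm, and $A_+$ is the positive part of a symmetric matrix $A$. We work in real arithmetic, with eigendecompositions and the evaluation and inversion of univariate and bivariate Gaussian distribution functions as primitives.

## 3 ESTIMATION OF THE WEIGHTS AND THE DISTRIBUTION

**From moments to weights.** Given thresholds $t\in[-\tau,\tau]^d$, let $K_{ij}(\rho)$ be the probability that two standard normals with correlation $\rho$ exceed $t_i$ and $t_j$. The bits $B=\mathbb 1[y>t]$ have second moment matrix $K(\Sigma)=(K_{ij}(\Sigma_{ij}))_{ij}$. By Plackett (1954),

$$h_{ij}(\rho):=\frac1{K_{ij}'(\rho)}=2\pi\sqrt{1-\rho^2}\,\exp\left(\frac{t_i^2+t_j^2-2t_it_j\rho}{2(1-\rho^2)}\right).\tag{2}$$

We first invert an estimate $\hat M$ of $K(\Sigma)$ entry by entry. This is the tetrachoric correlation of Pearson (1900). For $t=0$, it is the angle estimate of Wu et al. (2019) and Bulusu et al. (2022).

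Call the resulting matrix $R$. We then shrink its spectrum, using a separate level for each coordinate. For $\lambda\in\mathbb R^d$ and $\Lambda=\mathrm{diag}(\lambda)$, put

$$X^+=(R-\Lambda)_+,\qquad X^-=(-R-\Lambda)_+,\qquad X=X^++X^-,$$

and let $P^\pm$ project onto the range of $X^\pm$. Given a margin $\beta$, the routine ProjGD runs projected gradient descent on

$$\tfrac12\|X^+\|_F^2+\tfrac12\|X^-\|_F^2+(1-31\beta)\textstyle\sum_i\lambda_i\qquad\text{over }\lambda_i\ge\lambda_0:=\beta d/k .$$

It starts at $\lambda_0\mathbf 1$, uses step size $1/2$, and stops after the first step of length at most $\beta/4$. The objective is a two-sided variant of the dual of the nearest correlation matrix problem (Malick (2004)).

The gradient has entries $1-31\beta-X_{ii}$ and is 2-Lipschitz. Each step lowers the objective by at least its squared length. The objective is nonnegative and starts below $d^2$, so there are $O(d^2/\beta^2)$ steps. The final gradient is within $\beta$ of a nonnegative vector that vanishes wherever $\lambda_i>\lambda_0$. Hence

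$$X_{ii}\le1-30\beta\ \text{ for all }i,\qquad X_{ii}\ge1-32\beta\ \text{ whenever }\lambda_i>\lambda_0.\tag{3}$$

**Algorithm 1:** Invert$(\hat M,t,k,\beta)$

1. Let $R_{ij}$ minimize $|K_{ij}(\rho)-\hat M_{ij}|$ over $|\rho|\le1-2\beta$.
2. Draw a uniform number from $\{0,\dots,\lceil\beta d\rceil-1\}$. That many times, run ProjGD and delete one row and column of $R$. Choose coordinate $i$ with probability proportional to $\lambda_i(P^++P^-)_{ii}$, or arbitrarily if all these scores vanish. Keep $\lambda_0$ fixed.
3. Run ProjGD once more and return $\hat W=(X^+)^{1/2}$ with normalized rows. Fill zero and deleted rows with arbitrary unit vectors.

**Algorithm 2:** Learning the weights

1. For each $i$, choose a set $U_i$ of the form $(a,\infty)$ or $[a,\infty)$ whose empirical mass $\hat p_i$ is closest to $1/2$.
2. Let $t_i$ be $-\Phi^{-1}(\hat p_i)$ clipped to $[-\tau,\tau]$. Let $\hat M$ be the empirical second moment matrix of the bits $\mathbb 1[x_i\in U_i]$.
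3. Return Invert$(\hat M,t,k,\beta)$ with $\beta=\max\{2\eta^{1/28},16\tau^2/\log(1/\eta)\}$. If $\beta>1/400$, return arbitrary unit rows.

**From moments to distributions.** The routine Fit$(\hat M,\epsilon)$ returns a threshold network. A coordinate with $\hat M_{ii}<\epsilon$ is set to 0, and one with $\hat M_{ii}>1-\epsilon$ is set to 1. The other $d_1$ coordinates get thresholds $t_i=-\Phi^{-1}(\hat M_{ii})$ and the weights from Invert$(\hat M,t,d_1,\epsilon^2)$, run on their submatrix.

Fit needs moments that are far more accurate than $\eta$. To obtain them, we group the samples by the values of a few random bits and filter each group. Let $\mathcal Q$ be the class of vector-valued maps

$$Q(v)=(v^\mathsf TH_1v,\ v^\mathsf TH_2v,\ \dots),\qquad H_j\text{ symmetric},\quad\textstyle\sum_jH_j^2\preceq I .$$

The routine Filter$(B^1,\dots,B^N;\omega)$ starts with weights $a_m=1$. Let $v_Q$ be the weighted mean of the $Q(B^m)$, and put

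$$V(Q)=\frac1N\sum_ma_m\|Q(B^m)-v_Q\|^2 .$$

Maximizing $V$ is a semidefinite program in $\mathbf H=\sum_j\mathrm{vec}(H_j)\mathrm{vec}(H_j)^\mathsf T$, which we solve to additive error $\omega^2$. While the solution has $V(Q)\ge3\omega^2$, we update

$$a_m\leftarrow a_m\left(1-\frac{\|Q(B^m)-v_Q\|^2}{\max_{l:\,a_l>0}\|Q(B^l)-v_Q\|^2}\right).$$

Each update zeroes a weight. Filter returns the weighted mean of $B^m(B^m)^\mathsf T$, or zero if no weight remains. This is the filtering method of Diakonikolas et al. (2019), applied in a non-Euclidean norm as in Steinhardt et al. (2018). The relaxation comes from the noncommutative Grothendieck inequality (Naor et al. (2014)).

**Algorithm 3:** Learning the distribution, for $\epsilon\le1/20$

1. Put $q=\lceil1/\epsilon\rceil$, $D=qd$, $\theta_\epsilon=\epsilon^{17/\epsilon^2}$ and $J=\lceil(\epsilon\theta_\epsilon^2)^{-16}\rceil$.
2. Encode each sample by the $D$ bits $B_{i,a}=\mathbb 1[x_i\ge a/q]$, for $a\in[q]$.
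3. Draw $j$ uniformly from $[J^2]$. Draw $\ell=J2^j$ bit positions independently and uniformly. Group the samples into *cells* by their values at these positions.
4. In each nonempty cell, run Filter with $\omega=\theta_\epsilon D/4$, and apply Fit to the result.
5. Return the mixture of these networks, weighted by cell size and decoded by $x_i=q^{-1}\sum_aB_{i,a}$.

## 4 THEORETICAL GUARANTEES

We first state guarantees for the two main steps and then combine them. All proofs are in the appendix.

**Proposition 4.1.** *Let $W\in\mathbb R^{d\times k}$ have unit rows, $t\in[-\tau,\tau]^d$, $0<\beta\le1/400$ and $\theta=\beta^7e^{-4\tau^2/\beta}$. Suppose that $\hat M=K(\Sigma)+E+N$, where $E$ and $N$ are symmetric, $\|E\|_*\le\theta d$ and $\max_{ij}|N_{ij}|\le\theta/\sqrt k$. Then Algorithm 1 runs in time $\mathrm{poly}(d,1/\beta)$, and $\mathbb E\,\Delta(W,\hat W)\le C\beta$.*

The proof uses the fact that (2) is analytic in the unit disc. Inversion is therefore stable around any matrix whose Schur multiplier norm is below 1. At zero thresholds, entrywise power series of this kind are familiar from Krivine (1979). The difficulty is that $\Sigma$ has norm exactly 1, where (2) blows up. We instead expand around a matrix built from the algorithm's own output. The levels $\lambda_i$ then define a weighted norm in which the remainder is small.

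The next proposition says that a typical cell is close to a threshold network, and that all quadratic statistics are nearly constant on it. Conditioning on a few random coordinates to reduce correlations is due to Montanari (2008) and Raghavendra & Tan (2012).

**Proposition 4.2.** *Let $B$ be the output of a threshold network of width $D$, and let $J\ge2$ be an integer. Choose positions as in Step 3 of Algorithm 3. Let $c$ be the cell of $B$, and let $\mathcal D_c$ be the law of $B$ given $c$. There are threshold networks $P_c$ such that*

$$\mathbb E\,\overline W(\mathcal D_c,P_c)\le CJ^{-1/16},\qquad \mathbb E\sup_{Q\in\mathcal Q}\mathrm{Var}_{\mathcal D_c}(Q)\le CJ^{-1/16}D^2 .$$

*The expectations are over the positions and $c$, and $\mathrm{Var}(Q)=\mathbb E\|Q(B)-\mathbb EQ(B)\|^2$.*

**Theorem 4.3.** *Let $\mathcal D$ be any distribution (1) with all $\sigma_i$ taking values in $[0,1]$.*

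*(a) Let $\epsilon\in(0,1)$. There is $f(\epsilon)\le\exp\exp\exp(C/\epsilon^3)$ such that, given $n\ge f(\epsilon)d^2$ samples under $\eta$-corruption, Algorithm 3 with accuracy $\epsilon/C$ runs in time $\mathrm{poly}(n,d)$ and returns $\hat{\mathcal D}$ with*

$$\mathbb E\,\overline W(\hat{\mathcal D},\mathcal D)\le11\eta+\epsilon .$$

*(b) Let $\eta>0$ be below an absolute constant. Given $n\ge d/\eta^2$ samples under entrywise $\eta$-corruption, one call to Fit achieves expected error $C\sqrt{\log\log(1/\eta)/\log(1/\eta)}$ in time $\mathrm{poly}(n,d)$.*

ReLU is covered by clipping. Suppose the row norms and biases are at most 1; the biases may be arbitrarily negative. Clipping the outputs at $\varrho=1+\sqrt{2\log(1/\epsilon)}$ moves each by at most $\epsilon$ in expectation. After rescaling, part (a) gives error $\varrho(11\eta+\epsilon)+\epsilon$.

**Theorem 4.4.** *Let the network (1) be $\tau$-balanced, and let $\tau$, $k$ and $\eta\in(0,1/2)$ be known. Given $n\ge Ck\log(d/\eta)/\eta^2$ samples under entrywise $\eta$-corruption, Algorithm 2 runs in time $\mathrm{poly}(n,d)$, and*

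$$\mathbb E\,\Delta(W,\hat W)\le C\left(\frac{\tau^2}{\log(1/\eta)}+\eta^{1/28}\right).$$

As in Wu et al. (2019) and Bulusu et al. (2022), the sample size is logarithmic in $d$. It has an extra factor $k$, and in return it controls $W$ itself up to rotation. We have not optimized the exponent $1/28$.

## 5 LOWER BOUNDS

**Proposition 5.1.** *Consider Huber's model with $1-p=\eta\in(0,1/2)$, any sample size, and any estimator.*

*(a) For every $d$, some threshold network forces $\mathbb E\,\overline W(\hat{\mathcal D},\mathcal D)\ge\eta/2$.*

*(b) For even $d$ and $0<\tau^2\le\log(1/\eta)$, some ReLU network with $k=2$, unit rows and all biases $-\tau$ forces $\mathbb E\,\Delta(W,\hat W)\ge\tau^2/(8\log(1/\eta))$.*

Thus Theorem 4.3(a) is optimal in $\eta$ up to the constant. Theorem 4.4 is optimal up to a constant whenever its first term dominates and is at most 1.

These bounds also explain the role of the assumption $b\ge0$. With it, the weight error decays polynomially in $\eta$. With any fixed negative bias, it can decay only logarithmically. The distribution itself remains learnable to error $\tilde O(\eta)$.

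## 6 CONCLUSION

Single-layer generators with bounded monotone activations can be learned to Wasserstein error $O(\eta)$ per coordinate, in time polynomial in the dimension for each fixed $\eta$. This requires no knowledge of the activations and no assumption on the weights or biases. Our fully polynomial learner for the distribution has only a logarithmic rate. Whether error $O(\eta)$ is possible in time $\mathrm{poly}(d,1/\eta)$, or in time $f(\eta)\,\mathrm{poly}(d)$ with a single network as the hypothesis, remains open.

## A APPENDI X

### A.1 Preliminaries

**Schur norm.** Let $\|A\|_S$ be the infimum of $\max_i\|u_i\|\max_j\|v_j\|$ over factorizations $A_{ij}=\langle u_i,v_j\rangle$. This is a norm. It is submultiplicative under entrywise products, and it equals 1 on the all-ones matrix. Also $\max|A_{ij}|\le\|A\|_S$ and $\|A\|_*\le d\|A\|_S$.

**Order bounds.** If $-S\preceq A\preceq S$, then $A=S^{1/2}A_0S^{1/2}$ with $\|A_0\|_{\rm op}\le1$. Hence

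$$\|U^\mathsf TAV\|_*\le\sqrt{\mathrm{tr}(U^\mathsf TSU)\,\mathrm{tr}(V^\mathsf TSV)}.\tag{4}$$

**A weighted norm.** Put $\|F\|_\lambda^2=\sum_{ij}F_{ij}^2/(\lambda_i+\lambda_j)$. A symmetric $F$ equals $\Lambda Y+Y\Lambda$ with $Y_{ij}=F_{ij}/(\lambda_i+\lambda_j)$, and $\|F\|_\lambda^2=2\|\Lambda^{1/2}Y\|_F^2$. So every orthogonal projector $\Pi$ satisfies

$$\|\Pi F\Pi\|_*\le\sqrt{2\,\mathrm{tr}(\Lambda\Pi)}\,\|F\|_\lambda.\tag{5}$$

**Moments.** For coupled random vectors $B,B'\in[0,1]^d$, Cauchy–Schwarz gives

$$\|\mathbb EBB^\mathsf T-\mathbb EB'B'^\mathsf T\|_*\le2\sqrt{d\,\mathbb E\|B-B'\|^2}.\tag{6}$$

We also use three known inequalities.

- $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$ for $A,A'\succeq0$ (Powers & Størmer (1970)).
- $W_2^2(\nu,\gamma)\le2\|\Sigma'\|_{\rm op}\mathrm{KL}(\nu\|\gamma)$ for $\gamma=\mathcal N(0,\Sigma')$, where $W_2$ is the Euclidean 2-Wasserstein distance (Talagrand (1996)).
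- $\mathrm{Var}_\gamma(f)\le\|\Sigma'\|_{\rm op}\mathbb E_\gamma\|\nabla f\|^2$ (the Gaussian Poincaré inequality).

### A.2 Proof of Proposition 4.1

Put $L=4\pi e^{2\tau^2/\beta}$ and $\theta_0=\theta/\beta^4$. Since $\beta\le1/400$, we have $\theta_0L^2\le\beta^2/2$.

**Step 1: bad coordinates.** Let $|E|=(E^2)^{1/2}$. Call $i$ *bad* if $|E|_{ii}>\theta_0$, and *good* otherwise. At most $\beta^4d$ coordinates are bad. Because $E=|E|^{1/2}\mathrm{sgn}(E)|E|^{1/2}$, the good block of $E$ has Schur norm at most $\theta_0$.

For a run of ProjGD, let $s=\sum_i\lambda_i(P^++P^-)_{ii}$, and let $s_{\rm bad}$ be the contribution of the bad coordinates. The next deletion hits a bad coordinate with probability at least $s_{\rm bad}/s$, read as 0 if $s=0$. Over $\lceil\beta d\rceil$ rounds, these ratios have expected sum at most $\beta^4d$.

The algorithm stops at a uniformly random round. By Markov's inequality, with probability at least $1-\beta$ its last run has

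$$s_{\rm bad}\le\beta^2s.\tag{7}$$

Since $\Delta\le4$ always, we may assume (7). From now on, all matrices are restricted to the $d'\ge(1-\beta)d$ surviving coordinates.

**Step 2: the expansion point.** Put $S=X+\Lambda$. Then $-S\preceq R\preceq S$. With $\Omega=S^{-1}RS^{-1}$, write

$$R=T+G_1+G_2,\qquad T=X\Omega X,\quad G_1=X\Omega\Lambda+\Lambda\Omega X,\quad G_2=\Lambda\Omega\Lambda .$$

Both $X$ and $\Lambda$ lie between $0$ and $S$. So $X^{1/2}\Omega X^{1/2}$, $\Lambda^{1/2}\Omega X^{1/2}$ and $\Lambda^{1/2}\Omega\Lambda^{1/2}$ are contractions. With (3), this gives

$$\|T\|_S\le1-30\beta,\qquad\|G_1\|_\lambda\le2\|\Lambda^{1/2}\Omega X\|_F\le2\sqrt d,\qquad-\Lambda\preceq G_2\preceq\Lambda.\tag{8}$$

These bounds pass to principal submatrices. Steps 3 and 4 take place on the good block.

**Step 3: inversion around $T$.** Suppose $\|Z\|_S\le1-\beta$. By entrywise power series, $(1-Z_{ij}^2)^{-1}$ has Schur norm at most $1/\beta$, and $(1-Z_{ij}^2)^{1/2}$ has Schur norm at most 2. The numerator in (2) has Schur norm at most $4\tau^2$. Thus

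$$\|h(Z)\|_S\le L .$$

Now solve the entrywise differential equation $Z_{ij}'(u)=-E_{ij}h_{ij}(Z_{ij}(u))$ with $Z(0)=T$. While $\|Z\|_S\le1-\beta$, its speed in Schur norm is at most $\theta_0L\le\beta/4$. The solution therefore exists on $[0,1]$. The matrix $A=Z(1)-T$ satisfies

$$K(T+A)=K(T)-E,\qquad\|A\|_S\le\beta/4 .$$

The same argument for one entry defines $g_{ij}(\rho)$ on $|\rho|\le1-2\beta$ by

$$K_{ij}(\rho+g_{ij}(\rho))=K_{ij}(\rho)-E_{ij}.$$

It satisfies $|g_{ij}|\le\theta_0L$ and $g_{ij}(T_{ij})=A_{ij}$.

The exponent in (2) equals $\frac{(t_i+t_j)^2}{4(1+\rho)}+\frac{(t_i-t_j)^2}{4(1-\rho)}$. So $|(\log h_{ij})'|\le1/\beta+\tau^2/\beta^2\le L/\beta$ on $|\rho|\le1-\beta$. Consequently,

$$|g_{ij}'(\rho)|=\left|\frac{h_{ij}(\rho+g_{ij}(\rho))}{h_{ij}(\rho)}-1\right|\le e^{\theta_0L^2/\beta}-1\le\beta .$$

**Step 4: the remainder.** Put $F=\Sigma-R-A$. Call a pair $(i,j)$ *near* if $|\Sigma_{ij}|>1-3\beta$.

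The map $\hat M_{ij}\mapsto R_{ij}$ is $L$-Lipschitz. It sends $K_{ij}(\Sigma_{ij})$ to $\Sigma_{ij}$ clipped at $\pm(1-2\beta)$. Hence every good pair has $|R_{ij}-\Sigma_{ij}|\le5\beta/2$ and $|F_{ij}|\le3\beta$.

For a pair that is not near, let $R^\circ_{ij}$ be the image of $\hat M_{ij}-N_{ij}$ under this map. No clipping occurs, so $\Sigma_{ij}=R_{ij}^\circ+g_{ij}(R_{ij}^\circ)$. Therefore

$$F_{ij}=(R^\circ_{ij}-R_{ij})+g_{ij}(R_{ij}^\circ)-g_{ij}(T_{ij}),\qquad|R^\circ_{ij}-R_{ij}|\le L\theta/\sqrt k .$$

In all cases,

$$|F_{ij}|\le\beta|R_{ij}-T_{ij}|+\beta/\sqrt k+3\beta\,\mathbb 1[(i,j)\text{ near}].\tag{9}$$

We next count near pairs. Fix $i$, and consider the $m_i$ coordinates $j$ that are near $i$ and have $\lambda_j\le\lambda_i$. Let $v_j=\mathrm{sgn}(\Sigma_{ij})$ on them, and $v_j=0$ elsewhere. Each has $\|v_jw_j-w_i\|^2\le6\beta$. Any two of them therefore have $v_jv_l\Sigma_{jl}\ge1-12\beta$, and so $v_jv_lR_{jl}\ge1-15\beta$. By (3),

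$$(1-15\beta)m_i^2\le v^\mathsf TRv\le v^\mathsf TSv\le(1-30\beta)m_i^2+m_i\lambda_i .$$

Thus $m_i\le\lambda_i/(15\beta)$, which gives $\sum_{\rm near}(\lambda_i+\lambda_j)^{-1}\le2d/(15\beta)$. Together with (9) and $\lambda_i\ge\beta d/k$, this yields

$$\|F\|_\lambda\le\beta\|G_1+G_2\|_\lambda+2\sqrt{\beta d}.\tag{10}$$

It remains to bound $a=\|G_2\|_\lambda$. Put

$$Y=\int_0^\infty e^{-u\Lambda}G_2e^{-u\Lambda}\,du .$$

Then $Y_{ij}=(G_2)_{ij}/(\lambda_i+\lambda_j)$, and $\|Y\|_{\rm op}\le1/2$ by (8). Since $G_2=(\Sigma-T-A)-(F+G_1)$, we get

$$a^2=\langle G_2,Y\rangle\le\tfrac32d+a\big(\|F\|_\lambda+\|G_1\|_\lambda\big)\le\tfrac32d+a(\beta a+3\sqrt d).$$

So $a\le4\sqrt d$, and (10) gives $\|F\|_\lambda\le3\sqrt{\beta d}$. Extend $A$ and $F$ by zero outside the good block. By (5), every orthogonal projector $\Pi$ satisfies

$$\|\Pi(A+F)\Pi\|_*\le\beta d+5\sqrt{\beta d\,\mathrm{tr}(\Lambda\Pi)}.\tag{11}$$

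**Step 5: $X$ has almost full trace.** Let $\mathcal S$ be the set of good coordinates with $\lambda_i=\lambda_0$. Let $\Pi_0$ project onto the range of the block $\Sigma_{\mathcal S\mathcal S}$, extended by zero. Its rank is at most $k$, so $\mathrm{tr}(\Lambda\Pi_0)\le\beta d$. From $X\succeq R-\Lambda$ and (11),

$$\sum_{i\in\mathcal S}X_{ii}\ge\mathrm{tr}\big(\Pi_0(R-\Lambda)\big)\ge|\mathcal S|-7\beta d .$$

The other good coordinates have $X_{ii}\ge1-32\beta$ by (3). Hence $\mathrm{tr}X\ge d'-40\beta d$.

**Step 6: conclusion.** Let $\Gamma$ project onto the good coordinates, and put $\Gamma'=I-\Gamma$. Then

$$\Sigma-R=A+F+\Gamma'(\Sigma-R)+\Gamma(\Sigma-R)\Gamma'.$$

Let $\Pi\in\{P^+,P^-\}$. The matrix $\Sigma-R$ lies between $\pm(\Sigma+X+\Lambda)$. By (4) and (7), each of the last two terms, multiplied by $\Pi$ on both sides, has trace norm at most

$$\sqrt{(2\beta^4d+s_{\rm bad})(2d+s)}\le\beta(2d+s).$$

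With (11), we obtain

$$e:=\max_\pm\|P^\pm(\Sigma-R)P^\pm\|_*\le s/8+C\beta d .$$

Taking traces in $X^\pm=P^\pm(\pm R-\Lambda)P^\pm$ gives

$$\mathrm{tr}X+s=\mathrm{tr}(P^+R)-\mathrm{tr}(P^-R)\le\mathrm{tr}(P^+\Sigma)+2e .$$

By Step 5, both $s$ and $\mathrm{tr}((I-P^+)\Sigma)$ are at most $C\beta d$. Therefore

$$\|W-P^+W\|_F^2\le C\beta d,\qquad\|P^+\Sigma P^+-X^+\|_*\le s+e\le C\beta d .$$

The matrices $P^+W$ and $(P^+\Sigma P^+)^{1/2}$ agree up to rotation. By Powers–Størmer, $(X^+)^{1/2}$ is within squared distance $C\beta d$ of a rotation of $W$. Normalizing a row at most doubles its error, and the deleted rows add at most $4\beta d$. ∎

### A.3 Proof of Proposition 4.2

We use one elementary bound. Let $Y$ be standard normal, let $Y'$ be any random variable, and let $\mathcal E=\{\mathbb 1[Y>t]\ne\mathbb 1[Y'>t]\}$. Splitting on $|Y-t|\le a$ and optimizing over $a$ gives

$$\Pr(\mathcal E)\le2\sqrt{\mathbb E\big[|Y-Y'|\mathbb 1_{\mathcal E}\big]}.\tag{12}$$

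Write $B=\mathbb 1[y>t]$ with $y\sim\mathcal N(0,\Sigma)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. Let $\Pi$ project onto the top $\min(2^j,D)$ eigenvectors.

Put $m=\Pi y$ and $y'=y-m$. These are independent, and $y'\sim\mathcal N(0,\Sigma')$ with $\mu:=\|\Sigma'\|_{\rm op}\le\mu_{2^j}$. Since $\sum_{j\ge1}2^j\mu_{2^j}\le2D$, averaging over $j$ gives

$$\mathbb E[\ell\mu]\le2D/J .$$

The constructions below are conditional on $j$ and the positions. The expectations average over them.

**The cell barely changes $y'$.** Given $(m,c)$, the law of $y'$ has divergence $\log(1/\Pr(c\mid m))$ from $\mathcal N(0,\Sigma')$. The average of this divergence is at most $\ell\log2$. Talagrand's inequality gives a coupled $\xi\sim\mathcal N(0,\Sigma')$, independent of $(m,c)$, with $\mathbb E\|y'-\xi\|^2\le4D/J$.

Put $B'=\mathbb 1[m+\xi>t]$. By (12) and Jensen's inequality,

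$$\mathbb E\|B-B'\|^2\le CJ^{-1/4}D.\tag{13}$$

**The cell determines the effect of $m$.** Let $i_1,\dots,i_\ell$ be the positions. The vector $(D/\ell)\sum_aB_{i_a}\Pi e_{i_a}$ is a function of the positions and the cell. It is an unbiased estimate of $\Pi B$, with mean squared error at most $D\,\mathrm{rank}(\Pi)/\ell\le D/J$. The conditional mean does at least as well, so

$$\mathbb E\|\Pi(B-\mathbb E[B\mid c])\|^2\le D/J .$$

Draw $\tilde m$ from the law of $m$ given $c$, conditionally independently of everything else. Then $m-\tilde m$ lies in the range of $\Pi$, has mean zero given $c$, and satisfies $\mathbb E\|m-\tilde m\|^2\le2D$. Thus $\mathbb E\langle B,m-\tilde m\rangle\le CJ^{-1/2}D$. By (13), $\mathbb E\langle B',m-\tilde m\rangle\le CJ^{-1/8}D$.

Put $B''=\mathbb 1[\tilde m+\xi>t]$. Monotonicity and the exchangeability of $m$ and $\tilde m$ give

$$\mathbb E\sum_i|m_i-\tilde m_i|\,\mathbb 1[B_i'\ne B_i'']=\mathbb E\langle B'-B'',m-\tilde m\rangle=2\,\mathbb E\langle B',m-\tilde m\rangle .$$

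Both $m+\xi$ and $\tilde m+\xi$ have law $\mathcal N(0,\Sigma)$. So (12) and (13) yield

$$\mathbb E\|B-B''\|^2\le CJ^{-1/16}D .$$

Given $(c,\tilde m)$, the vector $B$ has law $\mathcal D_c$, and the law of $B''$ is a threshold network. Fixing in each cell a value of $\tilde m$ that is no worse than average proves the first claim.

**Variance.** For $Q\in\mathcal Q$ and $u,v\in[0,1]^D$,

$$\|Q(u)-Q(v)\|^2=\sum_l\big((u-v)^\mathsf TH_l(u+v)\big)^2\le4D\|u-v\|^2 .$$

Let $b_i$ be $J^{1/3}(\tilde m_i+\xi_i-t_i)$ clipped to $[0,1]$. Then $\mathbb E\|b-B''\|^2\le J^{-1/3}D$. The Poincaré inequality gives

$$\mathrm{Var}_\xi\,Q(b)\le4\mu J^{2/3}\,\mathbb E_\xi\sum_l\|H_lb\|^2\le4\mu J^{2/3}D .$$

Centering $Q(B)$ at $\mathbb E_\xi Q(b)$, we find

$$\mathrm{Var}_{\mathcal D_c}(Q)\le8D\,\mathbb E\big[\|B-b\|^2\mid c,\tilde m\big]+8\mu J^{2/3}D .$$

The right side does not depend on $Q$. Since $\mathbb E\mu\le2D/J$, its expectation is at most $CJ^{-1/16}D^2$. ∎

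### A.4 Proof of Theorem 4.3

Write $M(P)=\mathbb E_PBB^\mathsf T$.

**Lemma A.1.** *Let $P$ be any threshold network of width $D$, and let $\epsilon\le1/20$. If $\hat M$ is symmetric and $\|\hat M-M(P)\|_*\le\theta_\epsilon D$, then $\mathbb E\,\overline W(\mathrm{Fit}(\hat M,\epsilon),P)\le C\epsilon$.*

*Proof.* The diagonal errors sum to at most $\theta_\epsilon D$. So the coordinates that are set to constants contribute at most $\epsilon+\theta_\epsilon$. We may assume $d_1\ge\epsilon D$, since otherwise the remaining coordinates contribute at most $\epsilon$.

On those coordinates, $|t_i|\le\tau=\sqrt{2\log(1/\epsilon)}$. Replacing their true thresholds by $t$ changes at most $\theta_\epsilon D$ bits in expectation. By (6), on this block,

$$\|\hat M-K(\Sigma)\|_*\le3\sqrt{\theta_\epsilon}\,d_1/\epsilon\le\epsilon^{14+8/\epsilon^2}d_1 .$$

Proposition 4.1 applies with $\beta=\epsilon^2$, $k=d_1$ and $N=0$, and gives $\mathbb E\Delta\le C\epsilon^2$.

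Drive both networks by the same input, after the best rotation. Two unit rows $w,\hat w$ with inner product $\rho$ and common threshold $t_i$ give different bits with probability

$$2\int_\rho^1K_{ii}'(r)\,dr\le\frac{\arccos\rho}{\pi}\le\frac{\|w-\hat w\|}2 .$$

Averaging over the rows proves the lemma. ∎

**Lemma A.2.** *Let $P$ be a law on $\{0,1\}^D$. Suppose a set $G$ of at least $0.9N$ inputs to Filter satisfies $\sum_{m\in G}\|Q(B^m)-\mathbb E_PQ\|^2\le\omega^2N$ for all $Q\in\mathcal Q$. Then Filter returns $\hat M$ with $\|\hat M-M(P)\|_*\le2\omega$.*

*Proof.* We show by induction that $G$ loses no more weight than its complement. This implies that its weight $a(G)$ is at least $0.8N$.

Let $v_G$ be the weighted mean of $Q$ on $G$. The weighted deviations from $v_Q$ sum to zero, so Cauchy–Schwarz on the complement gives

$$a(G)\|v_G-v_Q\|\le N\sqrt{V(Q)/10}.$$

The contribution of $G$ to $V(Q)$ is therefore at most $\omega^2+V(Q)/8$. When $V(Q)\ge3\omega^2$, this is less than $V(Q)/2$. So the update preserves the claim.

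At termination, $V(Q)\le4\omega^2$ for every $Q$. Then $\|v_Q-v_G\|\le0.8\omega$ and $\|v_G-\mathbb E_PQ\|\le\omega/\sqrt{0.8}\le1.2\omega$. Take $Q(v)=v^\mathsf THv$ and maximize over $\|H\|_{\rm op}\le1$. ∎

**Part (a).** The encoded clean samples come from a threshold network of width $D$. Decoding recovers each $x_i$ within $\epsilon$ and does not increase $\overline W$. It suffices to learn this threshold network.

Take $n\ge2^{\ell_{\max}}JD^2$, where $\ell_{\max}=J2^{J^2}$. This requirement has the form stated in the theorem. For each cell $c$, define a sum over the samples *before* corruption:

$$S_c=\sup_{Q\in\mathcal Q}\sum_{m:\,B^m\in c}\|Q(B^m)-\mathbb E_{\mathcal D_c}Q\|^2=\sup_{\mathbf H}\Big\langle\mathbf H,\sum_{m:\,B^m\in c}\zeta_m\zeta_m^\mathsf T\Big\rangle .$$

Here $\zeta_m=\mathrm{vec}\big(B^m(B^m)^\mathsf T-M(\mathcal D_c)\big)$. We have $\|\zeta_m\|^2\le D^2$ and $\mathrm{tr}\,\mathbf H\le D$. The matrix sum differs from its mean by at most $D^2\sqrt{n\Pr(c)}$ in expected Frobenius norm. Proposition 4.2 now gives

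$$\mathbb E\sum_cS_c\le CnJ^{-1/16}D^2+D^3\sqrt{n2^{\ell_{\max}}}\le Cn\epsilon\theta_\epsilon^2D^2.\tag{14}$$

Let $N_c$ be the number of observed samples in $c$. Call a nonempty cell *sound* if

1. at most $N_c/10$ of its observed samples are replacements,
2. $S_c\le\omega^2N_c$, and
3. $\overline W(\mathcal D_c,P_c)\le\theta_\epsilon^2/16$.

Cells that fail the first condition hold at most $10\eta n$ observed samples. Those that fail the second hold at most $\sum_cS_c/\omega^2$, which has expectation at most $C\epsilon n$ by (14). If the first condition holds, then $N_c$ is at most $10/9$ times the clean count. By Proposition 4.2 and Markov's inequality, such cells that fail the third condition hold at most $C\epsilon n$ samples in expectation.

In a sound cell, Lemma A.2 and (6) show that the filtered matrix is within $\theta_\epsilon D$ of $M(P_c)$ in trace norm. By Lemma A.1, the fitted network has expected distance at most $C\epsilon$ from $\mathcal D_c$.

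Finally, the mixture weights $N_c/n$ have expected total variation distance at most $\eta+\sqrt{2^{\ell_{\max}}/n}$ from the true cell probabilities. On bit vectors, $\overline W$ is jointly convex and bounded by total variation. The expected error is thus at most $11\eta+C\epsilon$. Rescaling $\epsilon$ proves (a).

**Part (b).** Choose $\epsilon$ with $\theta_\epsilon=3\sqrt\eta$, so that $\epsilon^2=O(\log\log(1/\eta)/\log(1/\eta))$. Encode the samples as before, and let $\hat M$ be their empirical second moment matrix.

At most a fraction $\eta$ of the bits are corrupted. By (6), this changes $\hat M$ by at most $2\sqrt\eta D$ in trace norm. The sampling error has expected trace norm at most $D\sqrt{D/n}\le\eta^{3/4}D$. It exceeds $\sqrt\eta D$ with probability at most $\eta^{1/4}$. Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 4.4

If $\beta>1/400$, the claim follows from $\Delta\le4$. Assume otherwise.

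Let $\nu$ be the largest difference between the empirical and true probabilities of $\{y_i\in U,\ y_j\in U'\}$. The maximum is over all $i,j$ and all upper half-lines $U,U'$, on the clean latent samples. For each pair $i,j$, these events have constant VC dimension. The VC inequality and a union bound give $\nu\le C\sqrt{\log(d/\eta)/n}\le\eta/\sqrt k$ with probability at least $1-\eta$. We assume this event; its complement adds at most $4\eta$ to the expected error.

Let $\eta_i$ be the corrupted fraction in coordinate $i$. We compare three families of bits:

- the observed bits $\tilde B_i$;
- the clean bits $B_i=\mathbb 1[\sigma_i(y_i)\in U_i]$;
- the ideal bits $B_i^\circ=\mathbb 1[y_i>t_i]$.

By balance and the choice of $U_i$, we have $|\hat p_i-\Phi(-t_i)|\le\eta_i+\nu$. The empirical means of $B_i$ and $B_i^\circ$ therefore differ by at most $2\eta_i+2\nu$. By monotonicity, these two events are nested. So $\tilde B_i$ and $B_i^\circ$ differ on at most a fraction $3\eta_i+2\nu$ of the samples.

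The empirical second moment matrix of $B^\circ$ is $K(\Sigma)+N$ with $\max|N_{ij}|\le\nu$. By (6), $\hat M=K(\Sigma)+N+E$ with

$$\|E\|_*\le2d\sqrt{3\eta+2\nu}\le5\sqrt\eta\,d .$$

Our choice of $\beta$ gives $\beta^7e^{-4\tau^2/\beta}\ge128\sqrt\eta$. Proposition 4.1 completes the proof. ∎

### A.6 Proof of Proposition 5.1

Suppose two laws $P,P'$ have total variation distance at most $\eta$. The measure $(1-\eta)\max(P,P')$ has mass at most 1. Completing it to a probability measure gives a Huber contamination of both laws. No estimator can tell these two cases apart.

For (a), let $P$ be the point mass at $\mathbf 0$. Let $P'$ output $\mathbf 1$ with probability $\eta$, and $\mathbf 0$ otherwise. Both are threshold networks, and $\overline W(P,P')=\eta$. The triangle inequality gives the claim.

For (b), first take $d=2$, and put $a=\tau^2/\log(1/\eta)$. Let $W$ have opposite unit rows. Let $W'$ have unit rows with inner product $-1+a$.

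Under $W$, the two neurons never fire together. Under $W'$, they do so with probability

$$\alpha\le\Pr(y_1+y_2>2\tau)\le\tfrac12e^{-\tau^2/a}=\eta/2 .$$

The two output laws have the same marginals. On each positive axis, the second law is therefore dominated by the first and has mass smaller by $\alpha$. It has extra mass $\alpha$ at the origin and $\alpha$ in the open quadrant. The total variation distance is $2\alpha\le\eta$.

The sum of the rows has norm $0$ for $W$ and $\sqrt{2a}$ for $W'$. Hence $\Delta(W,W')\ge a/2$. Since $\sqrt\Delta$ satisfies the triangle inequality, every $\hat W$ has $\Delta(W,\hat W)+\Delta(W',\hat W)\ge a/4$. One of the two expected errors is thus at least $a/8$. For general even $d$, repeat each neuron $d/2$ times. ∎
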